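# Strengthening snake substitution and conditioned substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary CSPs with $n$ variables, $e$ constraints and domain size $d$, Cooper extended neighbourhood substitution to two rules, SS and CNS, each with a time bound of $O(ed^3)$. He combined them in a rule, SCSS, with a bound of $O(end^5)$. We give a value-elimination rule that is strictly stronger than SCSS and runs to convergence in $O(ed^4)$ time. If tuples may be added to or removed from existing constraints, then SS and CNS can each be strictly strengthened in $O(ed^3)$ time, and SCSS in $O(ed^3+nd^4)$ time.

## 1 Introduction

A value may be removed from a domain of a constraint satisfaction problem (CSP) even when it occurs in a solution, provided some other solution survives. The simplest such rule is Freuder's neighbourhood substitution (NS) [8], which runs to convergence on binary instances in $O(ed^3)$ time [1,4]. Later work has let the substitute depend on the values of other variables [2,9,14], derived elimination rules from forbidden patterns [3], and merged values [6,11,12].

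Our starting point is the work of Cooper [5]. In snake substitution (SS), the neighbours of a variable may change their values to accommodate the substitute. In conditioned neighbourhood substitution (CNS), the substitute may depend on one other variable. Snake-conditioned snake substitution (SCSS) allows both. We know of no subsequent improvement to these rules or to their time bounds.

Following [5], we call one reduction *stronger* than another if it can eliminate every value that the other can, and *strictly stronger* if the converse fails. We strictly strengthen all three rules, as shown below. Each bound is the time needed to reach convergence, and all our algorithms use $O(ed^2)$ space.

| Rule of [5] | Bound in [5] | Strictly stronger reduction | Our bound | Effect on constraints |
|---|---|---|---|---|
| SCSS | $O(end^5)$ | $\mathrm{ISS}_w$, for fixed $w\ge2$ | $O(ed^4)$ | none |
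| SCSS | $O(end^5)$ | RCS | $O(ed^3+nd^4)$ | adds tuples |
| SS | $O(ed^3)$ | RS | $O(ed^3)$ | adds tuples |
| CNS | $O(ed^3)$ | TS | $O(ed^3)$ | removes tuples |

The $O(ed^4)$ bound also holds for SCSS itself. For comparison, repeating the $O(ed^3)$ test of [5] after every elimination takes $O(end^4)$ time. The bound for RCS equals that of NS whenever the average degree of the constraint graph is $\Omega(d)$. On its way to convergence, the RCS algorithm may make additional valid eliminations, described in Section 5.2.

To see what can be gained, consider two long chains of equality constraints over $\{0,\dots,d-1\}$, joined into a cycle by two constraints of the form $x+y\ge d-1$. Every value occurs in a solution, and no valid rule that inspects a bounded neighbourhood can eliminate anything. Yet RS and RCS reduce all domains to singletons, whatever the order of their operations.

Several of our ingredients have precedents. Our removal of tuples is a special case of the substitution operation of Jeavons, Cohen and Cooper [10]. Our addition of tuples is a one-sided form of the merging of virtually interchangeable values [11]. The two operations resemble the reduction and expansion of cubes in logic minimisation [13]. The rule $\mathrm{ISS}_w$ combines Cooper's snakes with unit propagation, implemented by counters as in [7]. We also reuse the counters of blocks, subs, stops and covers from [5].

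Section 2 defines the reductions, and Section 3 proves that they are valid and stronger than the earlier rules. The examples of Section 4 show that the comparisons are strict. Section 5 gives the algorithms.

## 2 Definitions

A binary CSP instance has variables $x_1,\dots,x_n$, domains $\mathcal D(x_i)$ of size at most $d$, and a relation $R_{ij}$ for each pair of distinct variables, with $R_{ji}$ the transpose of $R_{ij}$. A solution is a tuple $s$ of domain values with $(s_i,s_j)\in R_{ij}$ for all $i\ne j$.

Let $e$ be the number of non-trivial constraints in the input. Let $N(i)$ be the set of indices of the variables that share such a constraint with $x_i$, and put $\delta_i=|N(i)|$. These sets stay fixed during a reduction. We discard unconstrained variables, so $n\le\sum_i\delta_i=2e$. Domains are assumed non-empty, since we can stop as soon as one is emptied.

The *row* of $b\in\mathcal D(x_i)$ towards $x_j$ is
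$$R_{ij}(b)=\{c\in\mathcal D(x_j)\mid (b,c)\in R_{ij}\}.$$
For $j\in N(i)$, we write $b\preceq_{ij}a$ if $R_{ik}(b)\subseteq R_{ik}(a)$ for all $k\in N(i)\setminus\{j\}$. This relation is reflexive and transitive. The *extended row* of $a$ towards a neighbour $x_k$ is the downward closure of its row:
$$\hat R_{ik}(a)=\{u\in\mathcal D(x_k)\mid u\preceq_{ki}v\text{ for some }v\in R_{ik}(a)\}.$$
Finally, let
$$\mathrm{StopVars}(i,b,a)=\{k\in N(i)\mid R_{ik}(b)\not\subseteq\hat R_{ik}(a)\}.$$

In this notation, the known rules read as follows.

**Definition 1** [5,8]. Let $b\in\mathcal D(x_i)$, and let $a$ range over $\mathcal D(x_i)\setminus\{b\}$. The value $b$ can be eliminated by

- *arc consistency (AC)* if one of its rows is empty;
- *NS* if, for some $a$, $R_{ik}(b)\subseteq R_{ik}(a)$ for all $k\in N(i)$;
- *SS* if $\mathrm{StopVars}(i,b,a)=\emptyset$ for some $a$;
- *CNS* if, for some $j\in N(i)$, each $c\in R_{ij}(b)$ lies in $R_{ij}(a)$ for some $a$ with $b\preceq_{ij}a$;
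- *SCSS* if, for some $j\in N(i)$, each $c\in R_{ij}(b)$ lies in $\hat R_{ij}(a)$ for some $a$ with $\mathrm{StopVars}(i,b,a)\subseteq\{j\}$.

In [5] the conditioning variable $x_j$ need not be a neighbour. This makes no difference: conditioning on a non-neighbour gives NS in the case of CNS, and SS in the case of SCSS, and these are already covered.

Our first rule conditions on several variables in turn.

**Definition 2.** Let $w\ge1$ and $b\in\mathcal D(x_i)$. A value $a\in\mathcal D(x_i)\setminus\{b\}$ is *admissible* if $|\mathrm{StopVars}(i,b,a)|\le w$. Start with $P_k=R_{ik}(b)$ for all $k\in N(i)$. For $j\in N(i)$, the *pruning step* $(a,j)$ is legal if $a$ is admissible and
$$P_k\subseteq\hat R_{ik}(a)\quad\text{for all }k\in N(i)\setminus\{j\}.$$
It replaces $P_j$ by $P_j\setminus\hat R_{ij}(a)$. The value $b$ can be eliminated by *iterated snake substitution of width $w$* ($\mathrm{ISS}_w$) if some $P_j$ is empty after a (possibly empty) sequence of legal steps.

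The sets $P_k$ belong to the test and do not alter the instance. The next two operations do alter it.

**Definition 3.** Suppose that $a\ne b$ and $b\preceq_{ij}a$. The *relaxation* of $R_{ij}(b)$ with *donor* $a$ replaces this row by $R_{ij}(b)\cup R_{ij}(a)$. The corresponding *tightening* replaces it by $R_{ij}(b)\setminus R_{ij}(a)$. In both cases the transpose $R_{ji}$ changes accordingly.

**Definition 4.**

- *Relaxed substitution (RS)* consists of relaxations and eliminations by AC and NS.
- *Tightened substitution (TS)* consists of tightenings and eliminations by AC and NS.
- *Relaxed conditioned substitution (RCS)* consists of relaxations and eliminations by CNS.

An operation is *effective* if it changes the instance. An instance is *closed* under a reduction if the reduction has no effective operation. Convergence means reaching a closed instance.

We also need a local form of replaceability [2,9]. The *box* of $b\in\mathcal D(x_i)$ is $B(b)=\prod_{k\in N(i)}R_{ik}(b)$. We call $b$ *replaceable* if $B(b)\subseteq\bigcup_{a\ne b}B(a)$. In any solution, a replaceable value can be exchanged for another without touching the other variables, so its elimination preserves satisfiability. Values eliminated by AC, NS or CNS are replaceable.

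## 3 Value elimination

We first establish validity, and then compare the new reductions with those of Definition 1.

**Lemma 1.** *Relaxation and tightening preserve satisfiability. After a relaxation of $R_{ij}(b)$ with donor $a$, a solution that uses an added tuple becomes a solution of the previous instance when $x_i$ is reassigned $a$.*

*Proof.* The original, relaxed and tightened instances differ only on tuples $(b,c)$ with $c\in R_{ij}(a)$. Let $s$ solve one of the three. If it uses no such tuple, it solves all three. Otherwise $s_i=b$, $s_j\in R_{ij}(a)$, and $s_k\in R_{ik}(b)\subseteq R_{ik}(a)$ for every other $k\in N(i)$. Reassigning $a$ to $x_i$ then gives a solution of all three. ∎

**Lemma 2.** *For each $i$, there is a sequence of relaxations, all with donors at neighbours of $x_i$, that turns every row $R_{ik}(a)$ into $\hat R_{ik}(a)$ and changes no other constraint.*

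*Proof.* For each $k\in N(i)$ and each pair of distinct values $u\preceq_{ki}v$, relax $R_{ki}(u)$ with donor $v$. Only constraints on $x_i$ change, and the relations $\preceq_{ki}$ do not depend on these. Hence all the relaxations remain legal.

Seen from $x_i$, such a relaxation adds $u$ to every row $R_{ik}(a)$ that contains $v$. So the final row contains $\hat R_{ik}(a)$. It contains nothing else, because $\hat R_{ik}(a)$ is downward closed. ∎

**Theorem 1.** *On binary CSP instances, $\mathrm{ISS}_w$ (for every $w\ge1$), RS, TS and RCS preserve satisfiability.*

*Proof.* For RS, TS and RCS this follows from Lemma 1, since they eliminate only replaceable values.

Suppose that $\mathrm{ISS}_w$ eliminates $b\in\mathcal D(x_i)$, and let $s$ be a solution with $s_i=b$. Initially $s_k\in P_k$ for all $k\in N(i)$. Since one of these sets becomes empty, there is a first step $(a,j)$ that removes a component of $s$. Then $s_j\in\hat R_{ij}(a)$, and the legality of the step gives $s_k\in\hat R_{ik}(a)$ for the other neighbours.

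Reassigning $a$ to $x_i$ therefore solves the relaxed instance of Lemma 2. Undo its relaxations in reverse order, using Lemma 1. Only neighbours of $x_i$ are reassigned, so we obtain a solution of the original instance with $x_i=a\ne b$. ∎

**Theorem 2.** *The rule $\mathrm{ISS}_1$ coincides with SCSS. Moreover, a value that can be eliminated by SS, CNS or SCSS can be eliminated by RS, TS or RCS, respectively, without first eliminating any other value. In particular, an instance closed under one of the new reductions is closed under the corresponding rule of [5].*

*Proof.* Suppose that SCSS eliminates $b\in\mathcal D(x_i)$, conditioning on $x_j$. Let $A$ be the set of $a\ne b$ with $\mathrm{StopVars}(i,b,a)\subseteq\{j\}$. The steps $(a,j)$ for $a\in A$ are legal at width 1, and they empty $P_j$.

Conversely, suppose that $\mathrm{ISS}_1$ eliminates $b$. We may assume that neither AC nor SS does, since both are special cases of SCSS. Each admissible $a$ then has exactly one stop variable $k(a)$. Consider the first step whose value $a$ satisfies $P_k\subseteq\hat R_{ik}(a)$ for *all* $k$. It exists, because the first step that empties a set has this property. Every earlier step $(a',j')$ has $P_{j'}\not\subseteq\hat R_{ij'}(a')$, so $j'=k(a')$. Thus the row of $b$ towards $x_{k(a)}$ is covered by extended rows of values whose only stop variable is $k(a)$. This is the SCSS condition.

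For RS and RCS, apply Lemma 2. By downward closure, $R_{ik}(b)\subseteq\hat R_{ik}(a)$ implies $\hat R_{ik}(b)\subseteq\hat R_{ik}(a)$. So an SS elimination becomes an NS elimination. For an SCSS elimination, take $j$ and $A$ as above. In the relaxed instance, $b\preceq_{ij}a$ for all $a\in A$. The set $\bigcup_{a\in A}\hat R_{ij}(a)$ is downward closed and contains $R_{ij}(b)$, so it contains $\hat R_{ij}(b)$. Hence CNS eliminates $b$ from the relaxed instance.

Finally, suppose that CNS eliminates $b$, conditioning on $x_j$. Tighten $R_{ij}(b)$ with every donor $a\ne b$ such that $b\preceq_{ij}a$. These operations do not affect $\preceq_{ij}$. They empty the row, so AC eliminates $b$. ∎

A solution found after $\mathrm{ISS}_w$ or TS already solves the input. After RS or RCS, we recover a solution of the input by going backwards through the added tuples and applying Lemma 1. There are at most $ed^2$ such tuples, so this takes $O(ed^2)$ time.

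The recovered solution uses only surviving values and donors of relaxations. Consequently, all other eliminated values can be deleted from the input simultaneously, *with its constraints left unchanged*. In the case of TS, this means every eliminated value.

## 4 Examples

We begin with the cycle from the introduction. For $m,d\ge2$, let $I_{m,d}$ have variables $x_1,\dots,x_{2m}$, indexed modulo $2m$, each with domain $\{0,\dots,d-1\}$. Its constraints are
$$x_0+x_1\ge d-1,\qquad x_m+x_{m+1}\ge d-1,\qquad x_t=x_{t+1}\quad(t\not\equiv0,m).$$
Any value can be given to one half of the cycle if $d-1$ is given to the other.

Say that a value-elimination rule has *radius $r$* if its decision about $b\in\mathcal D(x_i)$ depends only on the subinstance induced by the variables within distance $r$ of $x_i$. The rules of Definitions 1 and 2 all have radius 2.

**Proposition 1.** *If $m\ge2r+2$, no satisfiability-preserving rule of radius $r$ eliminates a value from $I_{m,d}$. On the other hand, every sequence of relaxations and eliminations of replaceable values that takes $I_{m,d}$ to an instance closed under RS or RCS leaves only singleton domains.*

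*Proof.* Let $b\in\mathcal D(x_i)$. Some variable in the same half as $x_i$ is at distance greater than $r$ from it. Restrict the domain of that variable to $\{b\}$. The rule cannot see this change. The new instance is satisfiable and all its solutions have $x_i=b$, so the rule cannot eliminate $b$.

For the second statement, we use two invariants, both true initially.

(A) The rows of $R_{01}$ are totally ordered by inclusion.

(B) Every pair of values for $x_0$ and $x_{m+1}$ extends to an assignment satisfying the constraints along the path $x_0,x_1,\dots,x_{m+1}$.

Property (A) says that $R_{01}$ has no $2\times2$ permutation submatrix. It is therefore symmetric in the two variables and survives eliminations. A relaxation of this constraint replaces a row of $R_{01}$ or $R_{10}$ by the larger of two rows, which also preserves (A). Property (B) survives the addition of tuples and any elimination outside $x_1,\dots,x_m$. If a replaceable value of one of $x_1,\dots,x_m$ is eliminated, it can be replaced in any assignment to the path, since both neighbours of its variable lie on the path.

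Closure under RCS implies closure under RS, so consider a final instance closed under RS. Its domains are non-empty because it is satisfiable. By (A), some $u_0\in\mathcal D(x_0)$ has a row towards $x_1$ that is contained in all the others.

Suppose inductively that the row of $u_{t-1}$ towards $x_t$ is contained in all other rows of $R_{t-1,t}$. By arc consistency it contains some value $u_t$, which is then compatible with all of $\mathcal D(x_{t-1})$. So $b\preceq_{t,t+1}u_t$ for every $b\in\mathcal D(x_t)$. Since no relaxation is effective,
$$R_{t,t+1}(u_t)\subseteq R_{t,t+1}(b)\quad\text{for all }b\in\mathcal D(x_t),$$
and the induction continues. If $R_{t-1,t}(u_{t-1})$ contained a second value $b$, then $b$ too would be compatible with all of $\mathcal D(x_{t-1})$, and NS would eliminate $u_t$. Thus $R_{t-1,t}(u_{t-1})=\{u_t\}$ for all $t\ge1$.

Now (B), applied with $x_0=u_0$, gives $\mathcal D(x_{m+1})=\{u_{m+1}\}$. Going round the cycle, arc consistency gives $\mathcal D(x_t)=\{u_t\}$ for every $t>m$. ∎

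Our second family shows the effect of conditioning on several variables. For $q\ge2$, the instance $J_q$ has a variable $x$ with values $b,a_1,\dots,a_{q+1}$. Its neighbours are boolean variables $y_1,\dots,y_q$ and two variables $z,z'$ with domain $\{0,\dots,q+1\}$. The constraints on $x$ say that

- $x=b$ requires $z=z'=0$;
- $x=a_t$ requires $z,z'\in\{0,t\}$, $y_h=1$ for all $h<t$, and $y_t=0$ if $t\le q$.

In addition, each neighbour of $x$ forms a triangle of equality constraints with two fresh variables having the same domain.

**Proposition 2.** *In $J_q$, both $\mathrm{ISS}_q$ and TS can eliminate $b$, whereas $\mathrm{ISS}_{q-1}$ eliminates nothing.*

*Proof.* No row of $J_q$ is empty. Distinct values of a triangle variable have disjoint rows towards two of its neighbours. So all the relations $\preceq$ at such a variable are equality, and extended rows towards it are ordinary rows.

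For a value of a triangle variable, the other two variables of the triangle are stop variables against every substitute. For $a_t$, the same is true of $z$ and $z'$. In these cases no first pruning step is legal, so only $b$ remains to be considered.

The stop variables of $b$ against $a_t$ are $y_1,\dots,y_{\min(t,q)}$. At width $q$, the steps $(a_1,y_1),\dots,(a_q,y_q)$ are legal in this order, and they prune the value 0 at each $y_h$. The step $(a_{q+1},y_q)$ then empties a set. The same steps are legal tightenings, so TS also eliminates $b$.

At width $q-1$, only $a_1,\dots,a_{q-1}$ are admissible. None is compatible with the assignment $y_1=\dots=y_q=1$, $z=z'=0$, which lies in $B(b)$. As in the proof of Theorem 1, the first step to prune a component of this assignment would need a compatible admissible value. Hence no set is emptied. ∎

Together with Theorem 2, these examples give the comparisons announced in the introduction.

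**Corollary 1.** *RS, TS and RCS are strictly stronger than SS, CNS and SCSS, respectively. The rules $\mathrm{SCSS}=\mathrm{ISS}_1,\mathrm{ISS}_2,\mathrm{ISS}_3,\dots$ are of strictly increasing strength.*

## 5 Complexity

Constraints are stored as boolean matrices. Other sets are stored as doubly linked lists with direct pointers and a size field. Insertion, deletion and retrieval of the element of a singleton therefore take constant time. All the algorithms maintain the sizes of the rows, together with
$$\mathrm{NbBlocks}(i,b,a,j)=|R_{ij}(b)\setminus R_{ij}(a)|\qquad(j\in N(i)),$$
$$\mathrm{BlockVars}(i,b,a)=\{j\in N(i)\mid \mathrm{NbBlocks}(i,b,a,j)>0\}.$$
Note that $b\preceq_{ij}a$ exactly when $\mathrm{BlockVars}(i,b,a)\subseteq\{j\}$.

These structures take $O(ed^2)$ space and $O(ed^3)$ time to initialise. An elimination from $\mathcal D(x_i)$ requires $O(\delta_id^2)$ updates, so all eliminations together require $O(ed^3)$.

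### 5.1 Applying RS and TS until convergence

Call an ordered pair $(b,a)$ of distinct values of $x_i$ *active* if either $\mathrm{BlockVars}(i,b,a)$ is empty, or it is a singleton $\{j\}$ and

- in the case of RS, $\mathrm{NbBlocks}(i,a,b,j)>0$;
- in the case of TS, $\mathrm{NbBlocks}(i,b,a,j)<|R_{ij}(b)|$.

An empty set means that NS eliminates $b$. The two inequalities say, respectively, that the relaxation or tightening of $R_{ij}(b)$ with donor $a$ is effective. So the instance is closed exactly when there is no active pair and no empty row.

The algorithm maintains the set of active pairs and the set of empty rows. While either is non-empty, it performs a corresponding operation. A pair can be tested in constant time, so retesting all pairs at $x_i$ and its neighbours after an elimination from $\mathcal D(x_i)$ costs $O(\delta_id^2)$.

Adding or removing a tuple $(b,c)$ of $R_{ij}$ affects only the pairs at $x_i$ that contain $b$ and the pairs at $x_j$ that contain $c$. Updating and retesting them costs $O(d)$. An effective relaxation or tightening also scans two rows in $O(d)$ time, which we charge to one of the tuples it changes. Among surviving values, RS only adds tuples and TS only removes them. Hence there are at most $ed^2$ changes, and we have proved the following.

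**Theorem 3.** *On binary CSP instances, each of RS and TS runs to convergence in $O(ed^3)$ time and $O(ed^2)$ space.*

### 5.2 Applying RCS until convergence

To detect CNS, one counts for each $c\in R_{ij}(b)$ the values $a$ with $b\preceq_{ij}a$ that are compatible with $c$. Under relaxation, $b\preceq_{ij}a$ may become true and false many times, and each switch costs $O(d)$. We avoid this by comparing $a$ with only part of the box of $b$, chosen so that the comparison is monotone.

For each $b\in\mathcal D(x_i)$ and $k\in N(i)$, we keep a *core row* $C_{ik}(b)$, and we put $C(b)=\prod_{k\in N(i)}C_{ik}(b)$. The core rows $C_{ik}$ and $C_{ki}$ are stored independently. They change only as follows.

1. Initially, and after each elimination from $\mathcal D(x_i)$, we *reset* $x_i$ by setting $C_{ik}(b)=R_{ik}(b)$ for all $b$ and $k$.
2. An eliminated value is removed from the core rows that contain it.
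3. When $R_{ki}(u)$ is relaxed with donor $v$, we add $u$ to every core row $C_{ik}(b)$ that contains $v$. The core rows of the values of $x_k$ do not change.

**Lemma 3.** *For each variable $x_i$, the following hold after every operation.*

(a) *An inclusion $C_{ik}(b)\subseteq R_{ik}(a)$, once true, stays true until the next reset of $x_i$. In particular, $C_{ik}(b)\subseteq R_{ik}(b)$.*

(b) *$B(b)\setminus C(b)\subseteq\bigcup_{a\ne b}B(a)$ for all $b\in\mathcal D(x_i)$.*

*Proof.* Just after a reset, (b) is trivial. Three kinds of operation affect the rows or core rows of $x_i$ before the next reset.

An elimination at a neighbour $x_k$ removes the same value from all rows and core rows towards $x_k$. This preserves (a) and (b).

A relaxation of $R_{ij}(b)$ with donor $a$ enlarges one row of $x_i$ and none of its core rows, which preserves (a). Every new point of $B(b)$ lies in $B(a)$, and no box shrinks, so (b) is preserved too.

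Finally, consider a relaxation of $R_{ki}(u)$ with donor $v$. Every row and core row of $x_i$ towards $x_k$ undergoes the same map, namely "add $u$ if $v$ is present". This map preserves inclusions, which gives (a).

For (b), use primes for the new boxes and let $s\in B'(b)\setminus C'(b)$. If $s\in B(b)$, then $s\in B(b)\setminus C(b)$, so $s\in B(a)\subseteq B'(a)$ for some $a\ne b$. Otherwise $s_k=u$, and the tuple $t$ obtained from $s$ by putting $v$ in position $k$ lies in $B(b)$. We have $t\notin C(b)$, since otherwise $s\in C'(b)$. Hence $t\in B(a)$ for some $a\ne b$, and so $s\in B'(a)$. ∎

Define
$$\mathrm{CoreVars}(i,b,a)=\{k\in N(i)\mid C_{ik}(b)\not\subseteq R_{ik}(a)\}.$$
Call $b$ *core-covered* if, for some $j\in N(i)$, each $c\in C_{ij}(b)$ lies in $R_{ij}(a)$ for some $a\ne b$ with $\mathrm{CoreVars}(i,b,a)\subseteq\{j\}$.

Since core rows are contained in rows, every value that CNS can eliminate is core-covered. In turn, a core-covered value satisfies $C(b)\subseteq\bigcup_{a\ne b}B(a)$, so it is replaceable by Lemma 3(b).

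The algorithm eliminates a core-covered value whenever there is one. Otherwise it performs an effective relaxation, found as in Section 5.1. It stops when neither is possible, and the instance is then closed under RCS.

To find core-covered values, we maintain:

- the counters $|C_{ik}(b)\setminus R_{ik}(a)|$ and the sets CoreVars;
- for each $c\in\mathcal D(x_j)$, the number $\mathrm{NbCovers}(i,b,j,c)$ of values $a\ne b$ with $\mathrm{CoreVars}(i,b,a)=\{j\}$ and $c\in R_{ij}(a)$;
- the number $\mathrm{NbUncovered}(i,b,j)$ of values $c\in C_{ij}(b)$ with $\mathrm{NbCovers}(i,b,j,c)=0$.

The value $b$ is core-covered exactly when $\mathrm{CoreVars}(i,b,a)$ is empty for some $a\ne b$, or $\mathrm{NbUncovered}(i,b,j)=0$ for some $j$. We keep a list of the entries satisfying these conditions. The total space is $O(ed^2)$.

A reset of $x_i$ rebuilds its structures. The first counters are copied from NbBlocks. Each pair $(b,a)$ contributes to NbCovers for at most one $j$, so a reset costs $O(\delta_id^2+d^3)$.

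At variables that are not reset, we process each operation in two stages. In the first stage, we hold the stored sets CoreVars fixed and update the counters for the changed rows and core rows.

- Each of the at most $ed^2$ added tuples costs $O(d)$. This also pays for the scan required by rule 3.
- Each insertion into a core row under rule 3 costs $O(d)$. Core rows lose only eliminated values, so there are at most $2ed^2$ such insertions.
- Each elimination from $\mathcal D(x_i)$ costs $O(\delta_id^2)$.

The first stages therefore cost $O(ed^3)$ in total.

In the second stage, we update CoreVars from the counters that changed. When $\mathrm{CoreVars}(i,b,a)$ becomes or ceases to be a singleton, we adjust NbCovers and NbUncovered in $O(d)$ time. By Lemma 3(a), this set only shrinks between resets of $x_i$, so each pair causes at most two adjustments in that period. The adjustments thus cost $O(d^3)$ per reset.

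If $\kappa$ values are eliminated, there are $n+\kappa$ resets, at most $d+1$ of them at each variable. Since $n\le2e$ and $\kappa\le nd$, summing the costs gives the next result.

**Theorem 4.** *A binary CSP instance can be reduced to an instance closed under RCS, and hence under SCSS, by relaxations and eliminations of replaceable values, in $O(ed^2)$ space and time*
$$O((e+\kappa)d^3)\subseteq O(ed^3+nd^4),$$
*where $\kappa$ is the number of values eliminated.*

### 5.3 Applying $\mathrm{ISS}_w$ until convergence

The constraints now change only by the loss of eliminated values. We maintain the extended rows through the counters
$$\mathrm{NbSubs}(i,a,k,u)=|\{v\in R_{ik}(a)\mid u\preceq_{ki}v\}|.$$
The sets BlockVars only shrink. So each of the $O(ed^2)$ statements $u\preceq_{ki}v$ becomes true at most once, when $\mathrm{BlockVars}(k,u,v)$ becomes a singleton or empty, and it then causes $O(d)$ updates. An elimination from $\mathcal D(x_k)$ causes $O(\delta_kd^2)$ further updates. Hence the extended rows undergo $O(ed^3)$ changes in all.

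We maintain StopVars through the counters $|R_{ik}(b)\setminus\hat R_{ik}(a)|$. A change to an extended row costs $O(d)$, and an elimination from $\mathcal D(x_k)$ costs a further $O(\delta_kd^2)$, for a total of $O(ed^4)$. All these structures are initialised in $O(ed^3)$ time.

Divide the run into *phases of $x_i$*, starting a new phase after each elimination at $x_i$ or at one of its neighbours. There are $O(\delta_id)$ phases. Within a phase the rows of $x_i$ are fixed and its extended rows only grow, so admissible values stay admissible.

For each $b\in\mathcal D(x_i)$, we run a single pruning process throughout the phase. It starts from $P_k=R_{ik}(b)$ and represents these sets by flagging the pruned values. Values with an empty row are detected from the row sizes, so assume that $b$ has none. The process obeys the following rules.

1. When $a$ is first admissible in the phase, create a counter $\mathrm{Left}(a,k)=|P_k\setminus\hat R_{ik}(a)|$ for each of its at most $w$ stop variables $k$, and put $a$ on a list $L_k$. For the other $k$, this quantity is zero for the rest of the phase.
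2. If $a$ is admissible and has no non-zero counter, report $b$ and halt the process.
3. When $a$ first has exactly one non-zero counter $\mathrm{Left}(a,j)$, *fire* $(a,j)$ by pruning all of $P_j\cap\hat R_{ij}(a)$.
4. When $u$ is pruned from $P_k$, decrement $\mathrm{Left}(a,k)$ for each $a\in L_k$ with $u\notin\hat R_{ik}(a)$.
5. When a value $u\in P_k$ enters $\hat R_{ik}(a)$, decrement $\mathrm{Left}(a,k)$ if this counter already exists. Prune $u$ if $(a,k)$ has been fired.

Insertions into extended rows are handled one at a time. A report remains in force until the phase ends. The algorithm repeatedly eliminates a value that is reported or has an empty row.

**Lemma 4.** *Once all updates have been processed, a value $b$ with no empty row is reported if and only if $\mathrm{ISS}_w$ can eliminate it.*

*Proof.* Every pruning belongs to a step that was legal when it was made, with rule 5 repeating an earlier step. Replay these steps using the current extended rows. By induction, they remain legal and produce subsets of the stored sets $P_k$. If $b$ is reported because of $a$, one more step with $a$ empties a set.

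Suppose now that $b$ is not reported, and let $P_k^*$ be the stored sets. None is empty, since a fired pair $(a,j)$ that emptied $P_j^*$ would leave $a$ with no non-zero counter. Each admissible $a$ has either at least two non-zero counters, or exactly one, say at $j$. In the latter case, $P_j^*\cap\hat R_{ij}(a)=\emptyset$ by rules 3 and 5.

We claim that every legal sequence keeps $P_k\supseteq P_k^*$ for all $k$. If these inclusions hold before a legal step $(a,j)$, then the counters of $a$ at variables other than $j$ are zero. So its one non-zero counter is at $j$, and the step removes nothing from $P_j^*$. This proves the claim, and no set can be emptied. ∎

It remains to bound the cost for one value $b$ in one phase. Rule 1 costs $O(wd^2)$ in all. Each $a$ fires at most once, so the scans in rule 3 cost $O(d^2)$. Each value is pruned at most once, so rule 4 costs
$$O\Big(\sum_{k\in N(i)} d\,|L_k|\Big)=O(wd^2).$$
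At the end of the phase we erase only the flags, counters and list entries that were created, within the same bound.

Summing over values and phases gives $\sum_i O(d\cdot\delta_id\cdot wd^2)=O(wed^4)$. Apart from the prunings already counted, rule 5 costs $O(1)$ per value $b$ for each of the $O(ed^3)$ insertions, which is $O(ed^4)$ in total. Each process uses $O(\delta_id)$ space.

To find the values that can be eliminated from the input, we need only start the first phase at each variable. Since a pair has at most $\delta_i$ stop variables, this costs $\sum_iO(d\cdot\delta_id^2)=O(ed^3)$, whatever the width. This completes the proof of our last theorem.

**Theorem 5.** *For every $w\ge1$, all values of a binary CSP instance that satisfy the $\mathrm{ISS}_w$ condition can be found in $O(ed^3)$ time, and $\mathrm{ISS}_w$ runs to convergence in $O(wed^4)$ time. Both algorithms use $O(ed^2)$ space. In particular, SCSS and the strictly stronger rule $\mathrm{ISS}_2$ run to convergence in $O(ed^4)$ time.*

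## 6 Discussion and Conclusion

Snake substitution amounts to relaxing the constraints on one variable, making an ordinary substitution, and then discarding the added tuples. Keeping those tuples lets their effect travel arbitrarily far, and each has to be paid for only once. This gives the reductions RS and RCS, while removing tuples instead gives TS. When the constraints must remain untouched, $\mathrm{ISS}_2$ improves on SCSS in both strength and time bound.

Our comparisons, like those of [5], concern which eliminations are available in a given instance. They do not say that an arbitrary run of the stronger reduction removes more values than an arbitrary run of the weaker one. Indeed, maximising the number of eliminations is already NP-hard for SS, CNS and SCSS [5]. Added tuples may also weaken propagation during a later search, and we have not measured this effect experimentally.

We have not obtained an $O(ed^3)$ bound for SCSS on all instances. Theorem 4 attains it, with relaxations, when $e=\Omega(nd)$ or when only $O(e)$ values are eliminated. The remaining cost is the $O(d^3)$ charged to each reset, and it is open whether this can be avoided on sparse constraint graphs.
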